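# A Short Proof of the 4/3 Bound for the Capacitated Vehicle Routing Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of an approximation bound for capacitated vehicle routing on a tree with one depot, identical vehicles and splittable demands. Asano, Katoh and Kawashima showed how to find tours whose total length is at most $(\sqrt{41}-1)/4\approx1.35078$ times a natural lower bound, and Becker reduced the factor to $4/3$. We obtain the factor $4/3$, and hence both results, by one pass from the leaves to the depot. The pass takes a linear number of arithmetic operations when identical tours are listed with their multiplicity. It uses two reforming operations and one rule for dispatching vehicles, and it is analyzed with a single potential function.

## 1 Introduction

Let $T=(V,E)$ be a tree with $n$ vertices, one of which is the *depot* $r$. Each edge $e$ has a length $w(e)\ge0$, and each vertex $v$ has a demand $D(v)\ge0$. A vertex with positive demand is a *customer*. A vehicle leaves the depot, serves at most one unit of demand in total, and comes back. Any number of vehicles may be used, and several of them may share the demand of one customer. The problem TREE-CVRP is to serve all demands by tours of minimum total length.

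The problem is NP-hard [5]. Iterated tour partitioning [1, 4] approximates it within a factor of 2. Hamaguchi and Katoh [5] obtained the factor 1.5 by comparing their tours with a lower bound $LB(T)$, which counts the vehicles that must cross each edge. Asano, Katoh and Kawashima [2] reached $(\sqrt{41}-1)/4$ against the same bound. Their proof uses seven reforming operations, a classification of the resulting subtrees, and fractional programming to compare the strategies for each class.

Becker [3] improved the factor to $4/3$, and hers is the simplest earlier proof known to us. She uses five reforming operations and postpones the difficult case, which grows into recursively defined subtrees called *p-chains*. Chains are divided into short and long ones. Long chains are served by *cascades* of tours, either in sibling pairs or at the depot. By much more involved methods, Mathieu and Zhou [6] later gave an approximation scheme for integer demands and capacity, with running time polynomial in $n$ and the capacity.

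In this paper we prove the bound $\frac43LB(T)$ with a simpler algorithm, which never examines the shape of a subtree. It moves bundles of demand toward the depot, and it dispatches vehicles when three bundles meet and no two of them fit in one vehicle. Since $4/3<(\sqrt{41}-1)/4$, this proves the main theorem of [2] as well as that of [3]. The proof uses no outside result.

The individual moves come from earlier work. Charging tours to the decrease of the lower bound is due to [5], and reforming the instance without increasing that bound is due to [2]. Our two reforming operations are versions of $R_5$ and $R_6$ in [2], called *unite* and *unzip* in [3]. The strategies for three bundles appear in Case 1 and Subcase 3A of [2], except for the one that serves two bundles separately, which is Becker's rule for short chains. The new ingredient is the potential function. It gives each bundle a credit that is capped in terms of the bundle's distance from the depot. The bundle left over from a split can then be treated like any other, so chains and cascades need not be analyzed.

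## 2 Preliminaries

We root $T$ at $r$ and write an edge as $(u,v)$ with $u$ the parent of $v$. Let $D(T_v)$ be the total demand of $v$ and its descendants. Let $a(v)$ be the length of the round trip from $r$ to $v$, that is, twice their distance. A tour is specified by the amounts it serves at its customers. Its shortest route is a depth-first traversal of the subtree spanning these customers and $r$.

At least $\lceil D(T_v)\rceil$ vehicles cross an edge $(u,v)$, and each crosses it at least twice. This gives the bound of [5].

**Lemma 1** *Every solution has cost at least*
$$LB(T)=\sum_{e=(u,v)\in E}2w(e)\lceil D(T_v)\rceil .$$

A **bundle** $X$ *located at* $v$ is a list of portions of unserved demand, whose total, the *load* of $X$, lies in $(0,1]$. It carries a *price* $c(X)$, with the requirement that some closed walk in $T$ from $v$, of length at most $c(X)$, visits all customers of $X$. Concatenating walks gives the following.

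**Fact 1:** A vehicle that takes its demand from bundles located at $v$ needs a tour of length at most $a(v)$ plus the prices of those bundles.

The algorithm maintains a subtree $S$ of $T$ containing $r$, and a division of all unserved demand into bundles located at vertices of $S$. For an edge $e=(u,v)$ of $S$, let $d(e)$ be the total load of the bundles located at $v$ or below it. Put
$$B=\sum_{e\in S}2w(e)\lceil d(e)\rceil .$$
If $j$ is an integer and $y\ge j$, then $\lceil x-y\rceil\le\lceil x\rceil-j$. We apply this to each edge between $r$ and $v$.

**Fact 2:** For an integer $j\ge0$, serving at least $j$ units of demand from bundles located at $v$ decreases $B$ by at least $j\,a(v)$.

Finally, we define the **credit** of a bundle $X$ located at $v$, and the **potential**, by
$$\rho(X)=\min\{a(v),c(X)\},\qquad \Phi=\frac43B+\sum_X\Bigl(c(X)+\frac13\rho(X)\Bigr).$$
The sum is over all current bundles. We shall show that $\Phi$ is enough to pay for serving them.

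## 3 Reforming Operations

There are two operations that change the bundles without serving any demand.

**Merging** applies to two bundles at the same vertex whose loads sum to at most 1. It replaces them by their union, priced at the sum $c+c'$ of their prices. This leaves $B$ and the total price unchanged. The total credit does not increase, because
$$\min\{a,c+c'\}\le\min\{a,c\}+\min\{a,c'\}\qquad(a,c,c'\ge0).$$

**Lifting** applies to a leaf $v\ne r$ of $S$ that holds $k\le2$ bundles, provided that they cannot be merged if $k=2$. Let $e=(u,v)$ and $\ell=2w(e)$. We move the bundles to $u$, add $\ell$ to the price of each, and delete $v$ and $e$ from $S$. The new prices are valid, since each walk only needs to be extended along $e$ in both directions.

The condition on the bundles gives $\lceil d(e)\rceil=k$, so $B$ decreases by exactly $k\ell$. Each of the $k$ prices rises by $\ell$. Each of the $k$ credits rises by at most $\ell$, since $a(u)\le a(v)$. Thus $\Phi$ changes by at most $-\frac43k\ell+k\ell+\frac13k\ell=0$. We have proved the following.

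**Lemma 2** *Neither merging nor lifting increases $\Phi$.*

## 4 Approximation Algorithm

The algorithm first sends $\lfloor D(v)\rfloor$ full vehicles directly to each vertex $v$. The demand left at $v$, if any, becomes a bundle of price 0 located at $v$, and we set $S=T$.

While $S$ has an edge, the algorithm takes a leaf $v\ne r$ of $S$. It picks any three bundles at $v$, or all of them if there are fewer than three, and performs one of the following steps.

1. If two of the picked bundles can be merged, merge them.
2. Otherwise, if three bundles were picked, apply a *round* to them. A round, described below, dispatches some vehicles and leaves at most one bundle in place of the three.
3. Otherwise, apply lifting to $v$.

When only $r$ remains, each bundle is served by a vehicle of its own.

**Theorem 1** *For every instance of TREE-CVRP, the algorithm finds a solution of cost at most $\frac43LB(T)$. In particular, its approximation ratio is at most $4/3<(\sqrt{41}-1)/4$. It uses $O(n)$ arithmetic operations, including comparisons and rounding, when the direct tours to each vertex are listed once with their multiplicity.*

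*Proof.* There are at most $n$ bundles initially. Steps 1 and 2 reduce their number, and Step 3 preserves it and deletes an edge. So the algorithm stops after fewer than $2n$ steps, with all demand served.

Let $A=\sum_v\lfloor D(v)\rfloor a(v)$ be the cost of the direct tours, and let $B_0$ be the initial value of $B$. The direct tours remove an integer amount of demand below each edge, so $LB(T)=A+B_0$. All initial prices and credits are zero, so initially $\Phi=\frac43B_0$.

By Lemma 2, Steps 1 and 3 do not increase $\Phi$. By Lemma 3 below, Step 2 decreases $\Phi$ by at least the cost of its tours. When only $r$ remains, we have $\Phi=\sum_Xc(X)$, which pays for the last tours by Fact 1. The total cost is therefore at most
$$A+\tfrac43B_0\le\tfrac43LB(T),$$
and Lemma 1 gives the approximation ratio.

For the running time, treat the vertices in postorder and store the bundles as linked lists. Steps 1 and 3 take constant time. A round takes constant time plus time proportional to the number of portions it serves, and it cuts at most two portions. Hence only $O(n)$ portions ever exist, and the total time is $O(n)$. □

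It remains to describe a round. Let $X_1,X_2,X_3$ be the three bundles at $v$, numbered so that their prices satisfy $c_1\ge c_2\ge c_3$. Any two of their loads $d_1,d_2,d_3$ sum to more than 1. Write $a=a(v)$, and define $j\in\{1,2\}$ by
$$j<d_1+d_2+d_3\le j+1 .$$

**Strategy 1** (used when $a\le jc_3$): Serve $X_1,\dots,X_{j+1}$ by one vehicle each. This serves more than $j$ units.

**Strategy 2** (used when $a>jc_3$): For $i=1,\dots,j$, let one vehicle serve $X_i$ together with $1-d_i$ units taken from the front of the list $X_3$. There is enough demand in $X_3$, because $d_3>1-d_1$ when $j=1$, and $d_3>(1-d_1)+(1-d_2)$ when $j=2$. Exactly $j$ units are served. What is left of the three bundles has load in $(0,1]$ and becomes one bundle at $v$.

The table lists the bound $C$ on the cost of the tours given by Fact 1, and the price $c'$ that we assign to the remaining bundle.

| $j$ | Strategy | Cost bound $C$ | Remaining bundle | Price $c'$ |
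|---|---|---|---|---|
| 1 | 1 | $2a+c_1+c_2$ | $X_3$ | $c_3$ |
| 1 | 2 | $a+c_1+c_3$ | $X_2$ and the rest of $X_3$ | $c_2+c_3$ |
| 2 | 1 | $3a+c_1+c_2+c_3$ | none | $0$ |
| 2 | 2 | $2a+c_1+c_2+2c_3$ | the rest of $X_3$ | $c_3$ |

By the choice of strategy, every row satisfies
$$C+c'=ja+c_1+c_2+c_3+\min\{a,jc_3\}.\tag{1}$$

**Lemma 3** *A round decreases $\Phi$ by at least the cost of its tours.*

*Proof.* Put $m=\min\{a,c_3\}$. Each of the three bundles has credit at least $m$. Let $\rho'=\min\{a,c'\}$, which is the credit of the remaining bundle, or 0 if there is none. At least $j$ units are served, so by Fact 2 the decrease $\Delta$ of $\Phi$ satisfies
$$\Delta\ge\tfrac43ja+(c_1+c_2+c_3+m)-\bigl(c'+\tfrac13\rho'\bigr).$$
Subtracting $C$ and using (1), we obtain
$$3(\Delta-C)\ge ja+3m-\rho'-3\min\{a,jc_3\}.\tag{2}$$

If $j=1$, the right side of (2) equals $a-\rho'$, which is nonnegative.

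If $j=2$, then $c'\le c_3$, so $\rho'\le m$. The right side of (2) is then at least $a+a+2m-3\min\{a,2c_3\}$. This is nonnegative, because both $a$ and $2m=\min\{2a,2c_3\}$ are at least $\min\{a,2c_3\}$. □

This completes the proof of Theorem 1.

## 5 Lower Bound

The factor $4/3$ cannot be reduced as long as the cost is compared with $LB(T)$. This was shown in [2] and is not needed for Theorem 1. We include a short count for their example.

**Theorem 2** ([2]) *For every odd $N\ge3$, there is an instance of TREE-CVRP whose optimal cost is at least $\frac{4N}{3N+1}LB(T)$.*

*Proof.* Join $r$ to a vertex $q$, and join $q$ to $N$ leaves, each with demand $\frac12+\frac1{2N}$. Give every edge length 1. The total demand is the integer $(N+1)/2$, so $LB(T)=(N+1)+2N=3N+1$.

Suppose that a solution has $K$ vehicles serving positive demand. No vehicle can serve two leaves completely, so at most $K$ leaves are visited by only one vehicle. There are thus at least $2N-K$ visits to leaves, and the cost is at least $2K+2(2N-K)=4N$. □

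## 6 Conclusions

We have shown that one bottom-up pass solves TREE-CVRP, with splittable demands and one depot, at cost at most $\frac43LB(T)$. The argument rests on the cap in the credit $\min\{a(v),c(X)\}$. Splitting the cheapest of three bundles may use up all their credit. However, the full vehicle dispatched at that moment releases $\frac43a(v)$ from the potential and spends only $a(v)$ on the trip to $v$. Because of the cap, the difference always restores the credit of the remaining bundle. By Theorem 2, a smaller ratio requires a comparison with something stronger than $LB(T)$.

## References

[1] K. Altinkemer and B. Gavish, Heuristics for delivery problems with constant error guarantees, *Transportation Science*, 24 (1990), 294–297.

[2] T. Asano, N. Katoh and K. Kawashima, A new approximation algorithm for the capacitated vehicle routing problem on a tree, *Journal of Combinatorial Optimization*, 5 (2001), 213–231.

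[3] A. Becker, A tight 4/3 approximation for capacitated vehicle routing in trees, *Proc. of APPROX/RANDOM 2018*, LIPIcs 116, 3:1–3:15. arXiv:1804.08791.

[4] M. Haimovich and A. H. G. Rinnooy Kan, Bounds and heuristics for capacitated routing problems, *Mathematics of Operations Research*, 10 (1985), 527–542.

[5] S. Hamaguchi and N. Katoh, A capacitated vehicle routing problem on a tree, *Proc. of ISAAC'98*, Lecture Notes in Computer Science 1533, Springer, 1998.

[6] C. Mathieu and H. Zhou, A PTAS for capacitated vehicle routing on trees, *Proc. of ICALP 2022*. arXiv:2111.03735.
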